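\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\newcommand{\w}{\boldsymbol{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\zero}{\boldsymbol{0}}
\newcommand{\Ex}{\mathbb{E}}

\title{When the Classical SGD Proof Meets SplitFed Learning: A Short Convergence Analysis of MiniBatch-SFL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MiniBatch-SFL is a SplitFed learning algorithm that averages the server-side part of a model at every step and the client-side part once per round. Huang, Tian and Tang gave an explicit $O(1/T)$ bound on its expected loss for smooth, strongly convex objectives, using a separate analysis for each part. We prove their bound, with the same learning rates and smaller constants, from a single recursion. We follow the mean squared distance from the clients' full models to the optimum, which no averaging step can increase. Non-IID data then add just one term to the classical SGD recursion. This term is linear in the iterates and vanishes when the clients agree, so the Cauchy--Schwarz inequality controls it. The proof needs no virtual averaged iterate, co-coercivity, variance decomposition or mean-square drift lemma. It also needs bounded gradients only along the run, and so avoids a conflict between the original assumptions.
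\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, clients train copies of a model on their own data and periodically average them. SplitFed learning (SFL) \cite{thapa} lightens their work by moving the later layers to a main server. In the MiniBatch-SFL algorithm of Huang, Tian and Tang \cite{huang}, this server uses the averaged gradient of all clients at every step, while the client-side layers are averaged every $K$ steps. Their main result \cite[Theorem 1]{huang} bounds the expected excess loss after $T$ rounds by an explicit quantity of order $1/T$. Its analysis has two limitations.

\textbf{Limitation 1: a long chain of estimates}. The error is split into a server-side and a client-side part. The first is treated by co-coercivity. The second requires a perturbed descent lemma, a variance lemma and a drift lemma imported from \cite{woodworth-het}. Each part ends with its own induction.

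\textbf{Limitation 2: incompatible assumptions}. The losses are assumed to be strongly convex and to have bounded gradients on the whole space. No function has both properties \cite{nguyen}. A meaningful proof must therefore work under weaker assumptions that can be met.

We address both by keeping the model in one piece. A step of MiniBatch-SFL is an SGD step on each client's full model, followed by averaging some of the coordinates. Averaging cannot increase the mean squared distance to the optimum, whichever coordinates are averaged. The classical analysis of SGD \cite{nemirovski} then applies, up to one extra term.

We consider three questions:
\begin{itemize}
\item[Q1] Does this short argument give the full bound of \cite{huang}?
\item[Q2] Can its assumptions hold with constants independent of $T$?
\item[Q3] Does the separate server-side bound of \cite{huang} also hold under these assumptions?
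\end{itemize}

Our contributions are the following answers.
\begin{itemize}
\item We give a self-contained proof of \cite[Theorem 1]{huang} from two short lemmas and one induction. The assumptions are weaker, and the main constant is at least nine times smaller.
\item We verify the assumptions, uniformly in $T$, for a class of losses that includes regularized logistic regression.
\item We show by a two-dimensional example that the separate server-side bound fails under these assumptions, although the main theorem holds.
\end{itemize}

After reviewing earlier work and recalling the algorithm, we give the entire convergence proof in Section~\ref{sec:bound}. The examples in Section~\ref{sec:examples} play no part in that proof.

\section{Related Work}
The standard analysis of local SGD follows a virtual average of the clients' models \cite{stich,li,khaled,koloskova,woodworth-het}. It combines a descent lemma for this average, based on smoothness, with a bound on the \emph{squared} drift of the clients from it. Let $\eta$ be the learning rate, $R$ the gradient bound and $\delta$ the non-IID degree. The short drift bound of \cite{stich,li} has order $\eta^2K^2R^2$. It puts $K^2R^2$ into the final constant, whereas \cite{huang} claims the order $KR^2+K^2\delta^2$. To obtain this, \cite{huang} combines the descent argument of \cite{li} with the finer drift lemma of \cite{woodworth-het}. Han et al.\ \cite{han} later analyzed SFL-V1 and SFL-V2, with other learning rates and constants, again treating the two sides separately.

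Closest in approach are the analyses that compare local SGD with SGD on a single machine. Woodworth et al.\ \cite{woodworth-hom} made this comparison for IID data. Patel et al.\ \cite{patel26} extended it to heterogeneous convex objectives under uniform first- or second-order similarity. Our potential, the mean squared distance of the local iterates to the optimum, is not new; see, for example, \cite[Lemma D.1]{dahan}.

Several other ingredients are known. Synchronization is treated as a delayed projection in \cite{li-zhang}, and heterogeneity is measured at the optimum in \cite{khaled,koloskova}. Drift is charged linearly in distributed subgradient methods \cite{nedic}, and products of a gradient bound and a heterogeneity bound occur in federated regret bounds \cite{patel23}. The comparison of learning rates within a round is as in \cite{stich,li}, and the final induction is classical \cite{nemirovski}.

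What we add is the observation that, with this potential, drift matters only through its inner product with the local gradients at the optimum. The crudest estimate of the drift then costs only $O(K\delta R)\le O(R^2+K^2\delta^2)$. This is enough for the theorem of \cite{huang}, so both lemmas of the standard analysis can be dropped, together with the server-side analysis.

\section{MiniBatch-SFL Algorithm}
\subsection{Preliminaries}
There are $N$ clients, with weights $p_n\ge0$ summing to one. A model $\w=[\w_c;\w_s]\in\mathbb{R}^d$ has a client-side block $\w_c$ and a server-side block $\w_s$. Client $n$ incurs the loss $f_n(\w;\zeta_n)$ on a random mini-batch $\zeta_n$. The mean of this loss is a differentiable function $f_n(\w)$, and the objective is
\[
F(\w)\triangleq\sum_n p_nf_n(\w).
\]
Training lasts $T$ rounds. A round has $E$ epochs of $M$ steps, and we write $K\triangleq EM$.

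\subsection{Algorithm Description}
After $i$ steps, client $n$ holds $\w_{c,n}^i$ and the main server holds $\w_s^i$. We call $\w_n^i\triangleq[\w_{c,n}^i;\w_s^i]$ the \emph{full model} of client $n$. All full models start at the same point $\w^0$, which may be random with finite second moment. The forward and backward passes compute
\[
\g_n^i=[\g_{c,n}^i;\g_{s,n}^i]\triangleq\nabla f_n(\w_n^i;\zeta_n^i).
\]
As in the analysis of \cite{huang}, mini-batches are sampled afresh and give unbiased gradients:
\begin{equation}\label{eq:unbiased}
\Ex[\g_n^i\mid\mathcal{F}_i]=\nabla f_n(\w_n^i),
\end{equation}
where $\mathcal{F}_i$ is generated by $\w^0$ and all $\zeta_m^j$ with $j<i$. With learning rate $\eta_i$, the next step consists of three updates.
\begin{enumerate}
\item \textbf{Main server}: $\w_s^{i+1}=\sum_np_n(\w_s^i-\eta_i\g_{s,n}^i)$.
\item \textbf{Clients}: $\boldsymbol{v}_{c,n}^{i+1}=\w_{c,n}^i-\eta_i\g_{c,n}^i$.
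\item \textbf{Fed server}: $\w_{c,n}^{i+1}=\sum_mp_m\boldsymbol{v}_{c,m}^{i+1}$ if $K$ divides $i+1$, and $\w_{c,n}^{i+1}=\boldsymbol{v}_{c,n}^{i+1}$ otherwise.
\end{enumerate}
In other words, a step forms the vectors $\w_n^i-\eta_i\g_n^i$ and then averages one or both blocks over the clients. When $K$ divides $i$, all full models coincide, and we denote them by $\w^i=[\w_c^i;\w_s^i]$. The output is $\w^{TK}$.

\section{Convergence Analysis}
\subsection{Assumptions}
The first two assumptions are those of \cite{huang}, with $0<\mu\le S$.

\begin{assumption}[$S$-smoothness]\label{a:smooth}
For all $n,\x,\y$,
$f_n(\y)\le f_n(\x)+\langle\nabla f_n(\x),\y-\x\rangle+\frac S2\|\y-\x\|^2$.
\end{assumption}

\begin{assumption}[$\mu$-strong convexity]\label{a:convex}
For all $n,\x,\y$,
$f_n(\y)\ge f_n(\x)+\langle\nabla f_n(\x),\y-\x\rangle+\frac\mu2\|\y-\x\|^2$.
\end{assumption}

Let $\w^*=[\w_c^*;\w_s^*]$ be the minimizer of $F$. Throughout, the learning rates are those of \cite{huang}:
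\begin{equation}\label{eq:rate}
\eta_i=\frac{2}{\mu(\gamma+i)},\qquad \gamma\triangleq\max\{8S/\mu-1,\,K\}.
\end{equation}
In particular, $\gamma\ge7$ and $\gamma\ge K$.

\begin{assumption}[Bounded gradients along the run]\label{a:R}
For all $n$ and $0\le i<TK$, $\Ex\|\g_n^i\|^2\le R^2$.
\end{assumption}

\begin{assumption}[Bounded divergence at the optimum]\label{a:delta}
For all $n$, $\|\nabla f_n(\w^*)\|\le\delta$.
\end{assumption}

Here $R,\delta\ge0$. In \cite{huang}, the bounds $\Ex_{\zeta_n}\|\nabla f_n(\w;\zeta_n)\|^2\le R^2$ and $\|\nabla f_n(\w)-\nabla F(\w)\|\le\delta$ are assumed at every $\w$. They imply Assumptions~\ref{a:R} and~\ref{a:delta}, since $\nabla F(\w^*)=\zero$. The remaining assumption of \cite{huang}, that the stochastic gradient of client $n$ has variance at most $\sigma_n^2$, is not needed.

\subsection{Theoretical Performance Bound}\label{sec:bound}
Define
\begin{gather*}
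\e_n^i\triangleq\w_n^i-\w^*,\qquad
\Phi_i\triangleq\sum_np_n\Ex\|\e_n^i\|^2,\\
B\triangleq R^2+4(K-1)\delta R .
\end{gather*}
We begin with the only term through which non-IID data enter.

\begin{lemma}[Non-IID term]\label{lem:cross}
Under Assumptions \ref{a:R} and \ref{a:delta}, for $0\le i<TK$,
\[
-\sum_np_n\Ex\langle\nabla f_n(\w^*),\e_n^i\rangle\le2(K-1)\eta_i\delta R .
\]
\end{lemma}
\begin{proof}
Let $k=K\lfloor i/K\rfloor$ be the start of the current round. Then
\[
\e_n^i=\big([\w_c^k;\w_s^i]-\w^*\big)-\sum_{j=k}^{i-1}\eta_j[\g_{c,n}^j;\zero].
\]
The vector in parentheses does not depend on $n$. It therefore contributes nothing, because $\sum_np_n\nabla f_n(\w^*)=\zero$. The quantity to be bounded thus equals
\[
\sum_{j=k}^{i-1}\eta_j\sum_np_n\Ex\langle\nabla f_n(\w^*),[\g_{c,n}^j;\zero]\rangle
\le\delta R\sum_{j=k}^{i-1}\eta_j ,
\]
where we used Cauchy--Schwarz and $\Ex\|\g_{c,n}^j\|\le R$. The last sum has at most $K-1$ terms. Each is at most $2\eta_i$, since $\gamma+i\le\gamma+j+K\le2(\gamma+j)$.
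\end{proof}

The rest is the classical SGD argument.

\begin{lemma}[One step]\label{lem:step}
Under Assumptions \ref{a:convex}--\ref{a:delta}, for $0\le i<TK$,
\[
\Phi_{i+1}\le(1-2\mu\eta_i)\Phi_i+\eta_i^2B .
\]
\end{lemma}
\begin{proof}
A squared norm is the sum of the squared norms of the two blocks, and $\|\sum_np_n\x_n\|^2\le\sum_np_n\|\x_n\|^2$. Hence averaging a block cannot increase the weighted mean squared distance to $\w^*$. With \eqref{eq:unbiased} and Assumption~\ref{a:R}, this gives
\begin{align*}
\Phi_{i+1}&\le\sum_np_n\Ex\|\e_n^i-\eta_i\g_n^i\|^2\\
&\le\Phi_i-2\eta_i\sum_np_n\Ex\langle\nabla f_n(\w_n^i),\e_n^i\rangle+\eta_i^2R^2 .
\end{align*}
Adding the inequalities of Assumption~\ref{a:convex} for the pairs $(\w_n^i,\w^*)$ and $(\w^*,\w_n^i)$ gives
\[
\langle\nabla f_n(\w_n^i),\e_n^i\rangle\ge\mu\|\e_n^i\|^2+\langle\nabla f_n(\w^*),\e_n^i\rangle .
\]
Substitute this above and apply Lemma~\ref{lem:cross}.
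\end{proof}

The bound of \cite{huang} is expressed through
\begin{align*}
L_s&\triangleq\frac{8R^2+\mu^2N^2(\gamma+1)\Ex\|\w_s^0-\w_s^*\|^2}{\mu^2N^2(\gamma+TK)},\\
L_c&\triangleq\frac{4H+\mu^2(\gamma+1)\Ex\|\w_c^0-\w_c^*\|^2}{\mu^2(\gamma+TK)},\\
H&\triangleq6KR^2+12K^2\delta^2+6S\Gamma+\sum_np_n^2\sigma_n^2,
\end{align*}
where $\Gamma\ge0$ is the gap between the optimal global loss and the average of the optimal local losses.\footnote{In \cite{huang}, $\Gamma$ is written as $F(\w^*)-\sum_np_nf_n(\w_{c,n}^*,\w_s)$, with $\w_s$ unspecified. The proof there uses it as $F(\w^*)-\sum_np_n\min f_n\ge0$, following \cite{li}. It is also nonnegative if $\w_s=\w_s^*$ and $\w_{c,n}^*$ minimizes $f_n(\cdot,\w_s^*)$. We use only $\Gamma\ge0$.}

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:smooth}--\ref{a:delta}, with the learning rates \eqref{eq:rate}, let
\[
V\triangleq\max\Big\{\frac{4B}{3\mu^2},\ \gamma\,\Ex\|\w^0-\w^*\|^2\Big\}.
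\]
Then
\begin{equation}\label{eq:main}
\Ex[F(\w^{TK})]-F(\w^*)\le\frac{SV}{2(\gamma+TK)}\le\frac S2(L_s+L_c).
\end{equation}
\end{theorem}
\begin{proof}
We show by induction that $\Phi_i\le V/(\gamma+i)$ for $0\le i\le TK$. The case $i=0$ holds by the choice of $V$. For the inductive step, put $t=\gamma+i\ge7$. Then $2\mu\eta_i=4/t<1$ and $\eta_i^2B\le3V/t^2$, so Lemma~\ref{lem:step} gives
\[
\Phi_{i+1}\le\Big(1-\frac4t\Big)\frac Vt+\frac{3V}{t^2}=\frac{(t-1)V}{t^2}\le\frac V{t+1}.
\]
After step $TK$, every full model equals $\w^{TK}$. Since $F$ is $S$-smooth and $\nabla F(\w^*)=\zero$, the expected excess loss is at most $\frac S2\Phi_{TK}$. This proves the first inequality.

For the second, $4K\delta R\le R^2+4K^2\delta^2$ gives
\[
B\le2R^2+4K^2\delta^2\le H/3 .
\]
Therefore
\[
V\le\frac{4H}{9\mu^2}+\gamma\,\Ex\|\w_c^0-\w_c^*\|^2+\gamma\,\Ex\|\w_s^0-\w_s^*\|^2,
\]
which is at most $(\gamma+TK)(L_s+L_c)$ term by term.
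\end{proof}

\textbf{Answer to Q1}. The inequality between the two ends of \eqref{eq:main} is exactly \cite[Theorem 1]{huang}, for arbitrary weights and any cut layer. The middle bound replaces $4H$ by at most $4H/9$ and involves neither $\Gamma$ nor $\sigma_n$. The smoothness inequality was used once, to pass from distance to loss.

\section{Evaluation on Examples}\label{sec:examples}
Two examples clarify the scope of Theorem~\ref{thm:main}. They are verified in the appendices.

\subsection{Regularized Losses: Answering Q2}
Unlike its global version, Assumption~\ref{a:R} is compatible with strong convexity.

\begin{proposition}\label{prop:reg}
Let $f_n(\w;\zeta)=\frac\mu2\|\w\|^2+\ell_n(\w;\zeta)$, where each $\ell_n(\cdot;\zeta)$ is convex and $(S-\mu)$-smooth, with gradient norm at most $G$. If $\w^0=\zero$, then Assumptions \ref{a:smooth}--\ref{a:delta} hold for every $T$ with $R=3G$ and $\delta=2G$.
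\end{proposition}

This covers $\ell_2$-regularized logistic regression with bounded features, however the data are divided among the clients.

\subsection{The Server-Side Error: Answering Q3}
In \cite{huang}, the main theorem is deduced from two intermediate bounds. One of them is $\Ex\|\w_s^{TK}-\w_s^*\|^2\le L_s$ \cite[Proposition 1]{huang}. This bound does not survive once gradients are bounded only along the run.

\begin{proposition}\label{prop:counter}
Let both blocks be scalars, and let every client have weight $1/N$ and the deterministic loss $w_c^2+w_cw_s+w_s^2$. Start from $\w^0=[1;0]$. Then Assumptions \ref{a:smooth}--\ref{a:delta} hold with $\mu=1$, $S=3$, $R^2=5$ and $\delta=0$. For any fixed $T$ and $K$, however, $|w_s^{TK}-w_s^*|^2>L_s$ for all large $N$.
\end{proposition}

The loss couples the two blocks, so an error on the client side moves the server side away from its optimum. Following the full model accounts for this coupling automatically.

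\section{Conclusion}
The convergence theorem for MiniBatch-SFL follows from the classical SGD argument and two facts. Averaging a block does not increase the mean squared distance to the optimum, and the local gradients at the optimum average to zero. The resulting proof has one recursion, improves the constants, and works under assumptions that can be satisfied.

Like the bound of \cite{huang}, ours shows no linear speedup in the number of clients. It would be interesting to obtain such a speedup by an equally short argument, and to treat mini-batches drawn without replacement, for which \eqref{eq:unbiased} fails.

\appendices

\section{Proof of Proposition \ref{prop:reg}}
\begin{proof}
Assumptions \ref{a:smooth} and \ref{a:convex} are immediate. Since $0<\mu\eta_i\le2/7$, the vector
\[
\w_n^i-\eta_i\g_n^i=(1-\mu\eta_i)\w_n^i+\mu\eta_i\Big(-\frac{\nabla\ell_n(\w_n^i;\zeta_n^i)}{\mu}\Big)
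\]
is a convex combination of $\w_n^i$ and a vector of norm at most $G/\mu$. Averaging a block is also a convex combination. By induction, each block of each $\w_n^i$ has norm at most $G/\mu$. Hence
\[
\|\g_n^i\|\le\mu\|\w_n^i\|+G\le(\sqrt2+1)G\le3G .
\]
Finally, the regularizer cancels in $\nabla f_n(\w^*)=\nabla f_n(\w^*)-\nabla F(\w^*)$. What remains is a difference of two vectors of norm at most $G$.
\end{proof}

\section{Proof of Proposition \ref{prop:counter}}
\begin{proof}
The Hessian has eigenvectors $[1;1]$ and $[1;-1]$, with eigenvalues $3$ and $1$. Thus $S=3$, $\mu=1$, $\w^*=\zero$, $\delta=0$ and $\gamma\ge23$. The clients are identical, so every full model follows gradient descent:
\begin{gather*}
\w_n^i=\tfrac12\alpha_i[1;1]+\tfrac12\beta_i[1;-1],\\
\alpha_i=\prod_{j<i}(1-3\eta_j),\qquad\beta_i=\prod_{j<i}(1-\eta_j).
\end{gather*}
We have $\alpha_0=\beta_0=1$, and $0<\alpha_i<\beta_i<1$ for $i\ge1$ because $0<3\eta_j\le6/23$. Hence $\|\g_n^i\|^2=(9\alpha_i^2+\beta_i^2)/2\le5$. The squared server-side error is $(\alpha_{TK}-\beta_{TK})^2/4$, which is positive and does not depend on $N$. On the other hand, $w_s^0=w_s^*$, so $L_s=40/(N^2(\gamma+TK))$ tends to zero as $N\to\infty$.
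\end{proof}

\end{document}
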